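# Sharp sensitivity analysis for principal generalized causal effects: computational limits under exponential time hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal generalized causal effects compare two members of a principal stratum through an arbitrary contrast function. Chen and Li (2024) estimate them under principal ignorability for any one specified departure from monotonicity. We determine how far this can be strengthened to a sharp bound over all departures up to a given size. Our main results concern worst-case error when the true nuisance functions are supplied and the stratum is not rare. Under the randomized exponential time hypothesis, the sharp bound for a bounded, efficiently computable contrast has a polynomial-time estimator with a polynomial rate if and only if the contrast has finite rank. The mean difference has finite rank, and the probabilistic index does not. For the probabilistic index with $m\le n$ covariate values, $Q\le n$ outcome categories and sensitivity parameter $\eta_0\le1/2$, error $\epsilon\gtrsim n^{-1/2}$ is attainable in time polynomial in $n$ and $\{1+\min(m,\eta_0^2/\epsilon)/Q\}^Q$. Under the gap version of the hypothesis, a fixed power of this quantity is necessary along regular parameter sequences. In particular, for fixed $\eta_0$ and $m=Q=n$, the bound is estimable at rate $n^{-1/2}$, while the best polynomial-time rate is $1/\log n$.

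## 1 Introduction

A treatment effect within a principal stratum is usually summarized by a difference of means (Frangakis and Rubin, 2002). Chen and Li (2024) replaced that difference with a general comparison of two independent units. Their principal generalized causal effect (PGCE) is
$$
\tau_h^s=\mathbb E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s],
$$
where $S$ is the principal stratum and $h$ is a contrast function. Taking $h(u,v)=\mathbb 1(u\ge v)$ gives the probabilistic index, and related choices give win estimands. They showed that the identification, triple robustness and efficiency results of Jiang et al. (2022) extend from the mean difference to general $h$.

These results assume monotonicity. To assess that assumption, Chen and Li (2024, Section 4.4) fix the ratio $\eta(X)$ of defiers to compliers and correct their estimators accordingly. Their application follows a one-parameter family of such functions. However, the data do not reveal how the ratio varies with $X$, and a conclusion can hold along one family while failing for another function of no greater size. The natural improvement is to report the worst case over all such functions. We ask for which contrasts this is possible, and at what cost.

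Related sensitivity analyses mostly concern means. Ding and Lu (2017) and Tong et al. (2025) specify the dependence between the potential intermediate outcomes. Chen et al. (2026) obtain sharp bounds under violations of principal ignorability, given that dependence. Kallus and Zhou (2019) optimize over covariate-dependent violations of monotonicity, and Zhao et al. (2019) compute extremes of weighted means by linear-fractional programming. Closer to our question, Zhang et al. (2024) show that sensitivity analysis for matched studies with continuous exposures and outcomes is generally NP-hard. Movahhedrad et al. (2026) study whether comparisons of areas under ROC curves survive changes in population mix. We claim no novelty for the fact that reweighting a pairwise estimand gives a nonconvex quadratic problem. To our knowledge, earlier work neither classifies the tractable contrasts nor determines the optimal cost of bounding a PGCE.

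This article makes three contributions. First, under the randomized exponential time hypothesis, we classify bounded, efficiently computable contrasts. A polynomial rate is attainable in polynomial time exactly when $h$ is a finite sum of products. Second, under the gap version of that hypothesis, we determine the cost for the probabilistic index jointly in the numbers of covariate values and outcome categories, the sensitivity parameter and the error. The answer is exact up to a constant in the exponent and a polynomial in $n$. Finally, we show without complexity assumptions that the sharp bound for the probabilistic index is estimable at rate $n^{-1/2}$ plus the nuisance error. The logarithmic rate that we find is therefore a computational limit. Proofs are in the Supplement.

## 2 Notation, estimands and assumptions

We observe $n$ independent copies of $(X,Z,D,Y)$, consisting of covariates, a binary treatment, a binary intermediate variable and an outcome. Here $D=D(Z)$, $Y=Y(Z)$ and $S=\{D(1),D(0)\}$. Fix a stratum $s=d_1d_0\in\{10,00,11\}$. The nuisance functions are
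$$
\pi(x)=\mathbb P(Z=1\mid X=x),\qquad p_z(x)=\mathbb P(D=1\mid Z=z,X=x),
$$
and the distribution $F_z(\cdot\mid x)$ of $Y$ given $(Z,D,X)=(z,d_z,x)$. The pairwise outcome mean is
$$
\mu(x,x')=\iint h(u,v)\,\mathrm dF_1(u\mid x)\,\mathrm dF_0(v\mid x').
$$
Write $\Delta=p_1-p_0$ and $\delta=\min(p_0,1-p_1)$. The principal scores under monotonicity are $e_{10}=\Delta$, $e_{00}=1-p_1$ and $e_{11}=p_0$. We use $\mathbb E_n$ for sample averages and set $0/0=0$.

### 2.1 Identification assumptions

**Assumption 1** (*Treatment ignorability*). Given $X$, the treatment is independent of all potential outcomes, and $0<\pi(X)<1$.

**Assumption 2** (*Principal ignorability*). The distribution of $Y(z)$ given $(X,S)$ depends on $S$ only through $D(z)$.

**Assumption 3** (*Bounded departure from monotonicity*). We have $p_0\le p_1$ and $\mathbb P(S=01\mid X)=\eta(X)\mathbb P(S=10\mid X)$, where
$$
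0\le\eta(X)\le\eta_0\frac{\delta(X)}{\delta(X)+\Delta(X)}\tag{1}
$$
for a given rational $\eta_0\in(0,1/2]$.

The right side of (1) is the sensitivity function that Chen and Li (2024, Section 6.3) use, with $\eta_0$ between $0.1$ and $0.5$. Assumption 3 allows every smaller function as well. Assumption 2 enters only through its consequence for pairwise means.

### 2.2 Contrast functions

The *rank* of $h$ is the supremum of the ranks of the finite matrices $\{h(u_i,v_j)\}$. It is finite exactly when $h$ is a finite sum of products $\phi(u)\chi(v)$. For statements about running time, outcomes are rational numbers or vectors. We call $h$ *admissible* if $|h|\le1$ and its values can be computed to $j$ binary places in time polynomial in $j$ and the lengths of the arguments.

**Example 1** (*Polynomial contrasts*). On $[0,1]$, the contrasts $u-v$ and $(u-v)^2$ have ranks two and three.

**Example 2** (*Probabilistic index and win estimands*). For a fixed rational $\beta\in[0,1]$, let
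$$
h_\beta(u,v)=\mathbb 1(u>v)+\beta\mathbb 1(u=v).
$$
The probabilistic index has $\beta=1$, and the win difference is $2\tau^s_{h_{1/2}}-1$. The win ratio is at least $t$ exactly when $\tau^s_{h_\beta}\ge\beta$ for $\beta=t/(1+t)$. These contrasts have infinite rank, because they generate invertible triangular matrices of every order. The smoothed contrast $\operatorname{expit}(u-v)=e^u/(e^u+e^v)$ also has infinite rank, because it generates row-scaled Cauchy matrices.

### 2.3 Computational assumptions

Let $\mathcal P_n(m,Q)$ contain the observed-data distributions such that:

- $0<\pi<1$, $p_0\le p_1$ and $\mathbb E e_s(X)\ge1/4$;
- $X\in\{1,\ldots,m\}$ and $Y$ takes at most $Q$ values;
- the outcome values and all nuisance probabilities are rational, with at most $n$ bits each.

An estimator is a randomized algorithm. It receives the sample and the true nuisance functions at each $X_i$. Supplying these functions only strengthens a lower bound. An estimator has *accuracy* $\epsilon$ if its absolute error is at most $\epsilon$ with probability at least $3/4$ under every distribution in the class. Running time is measured in the worst case and is taken to be at least $n$.

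The lower bounds use two standard, unproved hypotheses. A *formula* will mean a conjunction of $N$ clauses, each a disjunction of three Boolean literals.

**Assumption 4** (*Randomized exponential time hypothesis*). For some $c_0>0$, no randomized algorithm with running time $O(2^{c_0N})$ decides whether a formula is satisfiable with success probability at least $2/3$.

**Assumption 5** (*Randomized gap exponential time hypothesis*). For some $c_0,\gamma>0$, the same holds when the formula is promised either to be satisfiable or to have at least $\gamma N$ false clauses under every assignment.

Assumption 4 is equivalent to the usual formulation in terms of variables (Impagliazzo et al., 2001). Assumption 5 is due to Dinur (2016) and Manurangsi and Raghavendra (2017); our version follows from Conjecture 2.5 of Chalermsook et al. (2017).

## 3 Nonparametric identification and estimation

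### 3.1 The sharp bound

Put $\iota=1$ for $s=10$ and $\iota=-1$ otherwise. For a measurable function $\xi$ with values in $[0,1]$, define
$$
b=\frac{\eta_0\delta\Delta}{\Delta+(1-\eta_0)\delta},\qquad w_\xi=e_s+\iota b\xi,
$$
and
$$
\tau_h(\xi)=\frac{\mathbb E\{w_\xi(X_1)w_\xi(X_2)\mu(X_1,X_2)\}}{\{\mathbb Ew_\xi(X)\}^2}.\tag{2}
$$
Since $b\le\eta_0\delta$, we have $e_s/2\le w_\xi\le1$.

**Proposition 1** (*Identified set*). Under Assumptions 1–3, if $\mathbb Ee_s(X)>0$, the identified set for $\tau_h^s$ consists of the values $\tau_h(\xi)$.

Our target is the sharp lower bound $L_h=\inf_\xi\tau_h(\xi)$. The sharp upper bound is $-L_{-h}$. The same unknown weight appears twice in (2), because both units belong to the same stratum.

### 3.2 Estimators based on the identification formula

Take fitted scores $0\le\widehat p_0\le\widehat p_1\le1$ and fitted distributions $\widehat F_z$. Substitute these and the empirical covariate distribution into (2), and let $\widehat L_h$ be the minimum over $\xi$. For real outcomes, define the nuisance error
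$$
\mathcal E_n=\sum_{z=0}^1\mathbb E_n\Big\{|\widehat p_z(X)-p_z(X)|+\sup_y|\widehat F_z(y\mid X)-F_z(y\mid X)|\Big\}.
$$

**Proposition 2** (*Statistical error*). Let $h=h_\beta$, $p_0\le p_1$ and $\mathbb Ee_s(X)>0$. For arbitrary covariates and real outcomes, an absolute constant $C$ satisfies
$$
\mathbb E|\widehat L_h-L_h|\le C\,\frac{n^{-1/2}+\mathbb E\mathcal E_n}{\mathbb Ee_s(X)}.
$$

No margin condition or sample splitting is needed. The rate is $n^{-1/2}$ whenever the nuisance functions are known or estimated at that rate. It remains to compute the estimator.

**Proposition 3** (*Computation*). Let $h=h_\beta$. Suppose the sample has at most $m$ distinct covariate values, the fitted outcome distributions share a support of $Q$ points, all fitted values are rational, and $\widehat e=\mathbb E_n\widehat e_s(X)>0$. Then $\widehat L_h$ can be computed

(a) within $8\eta_0^2/(k\widehat e^{\,2})+1/n$ by at most $(n+1)(1+k/Q)^Q$ linear programs, for any integer $k\ge1$;

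(b) within $1/n$ by at most $(n+1)(3m+1)(1+m/Q)^{4Q}$ linear programs.

Each program has size polynomial in the input length and $\log k$.

## 4 Optimal rates and running times

### 4.1 General contrast functions

**Theorem 1** (*Classification of contrasts*). Fix $s$, $\eta_0$ and an admissible contrast $h$ of rank $r\le\infty$. Consider estimating $L_h$ over $\mathcal P_n(n,n)$.

(a) If $r<\infty$, a polynomial-time estimator has accuracy $O(n^{-1/2})$. It solves $O(n^{2r+3})$ linear programs.

(b) Under Assumption 4, there is a constant $c>0$, independent of $h$, with the following property. If $0<\alpha\le1/2$ and $1\le\kappa<c\alpha r$, no estimator has both accuracy $O(n^{-\alpha})$ and running time $O(n^\kappa)$.

Thus, under Assumption 4, a polynomial rate is attainable in polynomial time if and only if $h$ has finite rank.

For a finite-rank contrast, the PGCE is a bilinear function of finitely many ordinary principal means. Theorem 1 says that every other admissible contrast loses either the polynomial rate or the polynomial running time. Smoothing the indicator, as in Example 2, does not avoid this.

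### 4.2 The probabilistic index and win estimands

For $h_\beta$, the cost is governed by
$$
\Gamma=\left\{1+\frac{\min(m,\eta_0^2/\epsilon)}{Q}\right\}^Q.\tag{3}
$$
All four parameters may depend on $n$. Call a parameter sequence *regular* if its terms are rational with $O(\log n)$ bits, are computable in time $O(n)$, and satisfy $m,Q\le n$ and $\Gamma_{n+1}\le\Gamma_n^2$ for large $n$.

**Theorem 2** (*Optimal running time*). Fix $s$ and $h=h_\beta$. There are constants $C,c>0$ such that the following hold along every regular sequence.

(a) If $\epsilon\ge Cn^{-1/2}$, some estimator of $L_h$ has accuracy $\epsilon$ over $\mathcal P_n(m,Q)$ and running time $O\{(n\Gamma)^C\}$.

(b) Under Assumption 5, every estimator with this accuracy for all large $n$ has running time exceeding $\Gamma^c$ for infinitely many $n$.

Part (b) also holds for tests of $L_h=1/2$ against $L_h\ge1/2+3\epsilon$ with both error probabilities at most $1/4$.

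**Corollary 1** (*Rates in polynomial time*). Fix $\eta_0$, let $h=h_\beta$, and suppose Assumption 5 holds.

(a) Let $m=Q=n$, or let $m=Q=\lceil\log_2n\rceil^2$. Accuracy $O(n^{-1/2})$ is attainable without a time restriction. In polynomial time, accuracy $O(1/\log n)$ is attainable and accuracy $o(1/\log n)$ is not.

(b) Let $m=n$ and fix $Q$. For absolute constants $c',C'>0$, accuracy $O(n^{-1/2})$ is attainable in time $O(n^{C'Q})$ and is not attainable in time $O(n^{c'Q})$.

Part (b) covers the three-category outcome analyzed by Chen and Li (2024). Part (a) shows that a slowly growing number of categories and covariate values already produces the full separation.

### 4.3 A least favorable family

Theorem 2(b) rests on the following construction, which needs no complexity assumption.

**Proposition 4** (*Trials that encode formulas*). Fix $s$ and $\eta_0$. Given a formula with $N$ clauses and an integer $1\le\ell\le N$, put $A=2^\ell$. There is a randomized trial with $\pi=1/2$, $e_s\equiv1/3$, at most $7NA$ covariate values and at most $260N/\ell$ outcome categories such that, for every $\beta$:

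(a) if the formula is satisfiable, then $L_{h_\beta}=1/2$;

(b) if every assignment leaves at least $v$ clauses false, then
$$
L_{h_\beta}\ge\frac12+\frac{\eta_0^2v}{2^{25}N^2A^{11}};
$$

(c) in either case, $\tau_{h_\beta}(\xi)>1/2$ for every constant $\xi$.

The distribution is computable in time polynomial in $NA$ and the length of $\eta_0$.

In these trials, constant $\xi$ traces the one-parameter sensitivity curve of Chen and Li (2024) up to $\eta_0$. That curve always indicates benefit. Whether benefit holds under every function in (1) depends on whether the formula is satisfiable. There are no ties between treated and control outcomes, so the same examples apply to the question of whether the principal win ratio exceeds one.

## 5 Discussion

With a specified sensitivity function, estimation of PGCEs extends from means to general contrasts. Under Assumption 4, polynomial-time estimation of the sharp bound at a polynomial rate extends only to admissible contrasts of finite rank. Under Assumption 5, expression (3) gives the cost for the probabilistic index.

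The lower bounds are asymptotic and concern the worst case. Their constants are large, and particular data sets may be easy. They use unrestricted conditional outcome distributions, so they do not settle the cost under a homoskedastic Gaussian model or a proportional odds model with many categories. We have also not derived a limiting distribution for $\widehat L_h$.

## Supplement

### S1 Identification and statistical error

**Proof of Proposition 1.** Assumption 1 identifies the conditional margins of $S$ as $p_1$ and $p_0$. If $q=\mathbb P(S=01\mid X)$, the conditional probabilities of $10$, $00$ and $11$ are therefore $\Delta+q$, $1-p_1-q$ and $p_0-q$. Since $q=\eta\Delta/(1-\eta)$, restriction (1) is equivalent to $0\le q\le b$. Write $q=b\xi$. Assumptions 1 and 2 identify the distribution of $Y(z)$ given $(X,S=s)$ as $F_z$, and Bayes' rule gives (2).

Conversely, for any $\xi$, draw $S$ with these probabilities. Draw each $Y(z)$ from the observed outcome distribution in the cell $\{z,D(z),X\}$, and draw $Z$ independently given $X$. This reproduces the observed distribution and satisfies Assumptions 1–3. ∎

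For a bounded function $f$ with values in $\mathbb R^d$ and a covariate distribution $P$, let $K(P)$ be the set of vectors $\int w_\xi f\,\mathrm dP$. Let $P_n$ be the empirical distribution, and let $d_H$ be Hausdorff distance in the maximum norm.

**Lemma S1.** For independent uniform signs $\varepsilon_i$,
$$
\mathbb E\,d_H\{K(P_n),K(P)\}\le4\,\mathbb E\max_j\Big|\frac1n\sum_i\varepsilon_if_j(X_i)\Big|.
$$

*Proof.* Both sets are bounded and convex. The support function of $K(P)$ in direction $\lambda$ is $\int\varphi_x\{\lambda^\top f(x)\}\,\mathrm dP(x)$, where
$$
\varphi_x(y)=e_s(x)y+b(x)\max(\iota y,0).
$$
The Hausdorff distance is the largest absolute difference of support functions over $\|\lambda\|_1\le1$. Each $\varphi_x$ vanishes at zero and has slopes in $[0,1]$. Symmetrization costs a factor of two. Removing these 1-Lipschitz maps from the symmetrized supremum costs another factor of two, by the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The remaining supremum is attained at a signed coordinate vector. ∎

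**Proof of Proposition 2.** First suppose that all true and fitted outcome distributions have a common finite support. Apply Lemma S1 with coordinates $F_z(y\mid\cdot)$.

Draw auxiliary variables $Y_{zi}\sim F_z(\cdot\mid X_i)$, independently of the signs. Jensen's inequality, followed by sorting the $Y_{zi}$ and applying Doob's $L_2$ inequality, gives
$$
\mathbb E\max_y\Big|\sum_i\varepsilon_iF_z(y\mid X_i)\Big|
\le\mathbb E\max_y\Big|\sum_i\varepsilon_i\mathbb 1(Y_{zi}\le y)\Big|\le2\sqrt n.
$$
Thus $\mathbb E\,d_H\{K(P_n),K(P)\}\le16/\sqrt n$.

Both partial derivatives of $b$ with respect to $(\delta,\Delta)$ lie in $[0,1]$, because $\eta_0\le1/2$. Hence $w_\xi$ is Lipschitz in $(p_0,p_1)$, uniformly in $\xi$. Substituting fitted functions moves $K(P_n)$ by at most $C\mathcal E_n$.

A point of $K(P)$ is a pair of subdistribution functions $(G_1,G_0)$ with common mass $g\ge\mathbb Ee_s(X)/2$. Let $(G_1',G_0')$ be a fitted pair at distance $d$, with common mass $g'>0$. Then $\|G_z/g-G_z'/g'\|_\infty\le2d/g$. The integral of $h_\beta$ is 1-Lipschitz in each distribution function, so the two effects differ by at most $4d/g$. This also holds if $g'=0$, since then $d\ge g$. Taking infima proves the finite-support case.

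For real outcomes, round monotonically to finite grids whose mesh tends to zero and whose range increases to $\mathbb R$. Rounding does not increase $\mathcal E_n$, and the rounded contrast converges pointwise to $h_\beta$. Since the weights are bounded, dominated convergence gives convergence of the true and fitted versions of (2), uniformly in $\xi$. The bound passes to the limit. ∎

### S2 Upper bounds on running time

Let $\nu_x$ be the empirical mass at $x$. In this section all nuisance functions take their fitted values, and $\tau_h(\xi)$ denotes the empirical version of (2). Define the quadratic function
$$
\Phi_t(\xi)=\Big\{\sum_x\nu_xw_\xi(x)\Big\}^2\{\tau_h(\xi)-t\}.
$$
Its first factor is at least $\widehat e^{\,2}/4$.

Suppose we can compute $\min\Phi_t$ within $d$. The computed value is positive if $t<\widehat L_h-4d/\widehat e^{\,2}$ and nonpositive if $t\ge\widehat L_h+4d/\widehat e^{\,2}$. Scan $t$ upward in steps of $1/n$, over $[0,1]$ for $h_\beta$ and over $[-1,1]$ in general. Return the first $t$ with a nonpositive value, or $1$ if there is none. The error is at most
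$$
4d/\widehat e^{\,2}+1/n.\tag{S1}
$$

**Proof of Proposition 3(a).** We guess one factor of the quadratic term and enforce the guess by linear constraints, following the general device of Arora et al. (1999).

Label the outcomes $1,\ldots,Q$ in order, with conditional probabilities $f_{zq}(x)$. Put
$$
a_q(\xi)=\sum_x\nu_xb(x)\xi_xf_{1q}(x),\quad
C_q(\xi)=\sum_x\nu_xb(x)\xi_xF_0(q\mid x),\quad
\Omega_q=\sum_x\nu_xF_0(q\mid x),
$$
with $C_0=\Omega_0=0$. Apart from an affine function of $\xi$, $\Phi_t$ equals
$$
\sum_qa_q\{(1-\beta)C_{q-1}+\beta C_q-tC_Q\}.\tag{S2}
$$
We have $a_q\ge0$, $\sum_qa_q\le\eta_0$ and $0\le C_q-C_{q-1}\le\eta_0(\Omega_q-\Omega_{q-1})$. By interpolation, $C_q=\eta_0\psi(\Omega_q)$ for a nondecreasing 1-Lipschitz function $\psi$ with $\psi(0)=0$.

Set $j_q=\lfloor k\Omega_q\rfloor$ and $i_q=\lfloor k\psi(j_q/k)\rfloor$. Then
$$
i_0=0,\qquad0\le i_q-i_{q-1}\le j_q-j_{q-1},\qquad
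|C_q-\eta_0(i_q+1)/k|\le\eta_0/k.
$$
The $j_q$ do not depend on $\xi$, and $j_Q=k$. By the arithmetic–geometric mean inequality, the number of integer sequences satisfying the first two conditions is
$$
\prod_q(1+j_q-j_{q-1})\le(1+k/Q)^Q.
$$

For each such sequence, impose the third condition as linear constraints on $\xi$, and replace $C_q$ in (S2) by $\eta_0(i_q+1)/k$. This gives a linear program whose objective is within $2\eta_0^2/k$ of $\Phi_t$ on its feasible set. The feasible sets cover the cube. Take the smallest optimal value and apply (S1). ∎

The next lemma is the method of Hladík et al. (2021). We include a proof to obtain a count that is uniform in the rank.

**Lemma S2.** A rational quadratic function $\Phi$ on $[0,1]^m$ whose Hessian has rank at most $d$ can be minimized exactly with $(3m+1)\sum_{i\le d}2^i\binom mi$ linear programs.

*Proof.* As $\xi$ ranges over $\mathbb R^m$, the gradient ranges over an affine space of dimension at most $d$. Let $T(m,d)$ be the largest number of sign vectors in $\{-,0,+\}^m$ generated by $m$ affine functions on such a space. A new function splits a sign region into three only if its zero hyperplane meets that region. Hence
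$$
T(m,d)\le T(m-1,d)+2T(m-1,d-1),
$$
which gives $T(m,d)\le\sum_{i\le d}2^i\binom mi$. Enumerate the vectors one coordinate at a time, testing three extensions of each feasible prefix by linear programming.

For each vector, seek a point of the cube with $\xi_x=0$ at positive signs, $\xi_x=1$ at negative signs and $\partial_x\Phi=0$ at zero signs. A global minimizer solves one of these linear systems. Any two solutions of the same system have equal value, because
$$
\Phi(\xi')-\Phi(\xi)=\tfrac12\{\nabla\Phi(\xi')+\nabla\Phi(\xi)\}^\top(\xi'-\xi)=0.
$$
The smallest value found is therefore the minimum. ∎

**Proof of Proposition 3(b).** By (S2), the Hessian has rank at most $2Q$. If $m\le2Q$, the sum in Lemma S2 is at most $3^m\le(1+m/Q)^{2Q}$. Otherwise it is at most $(em/Q)^{2Q}\le(1+m/Q)^{4Q}$. Apply (S1) with zero optimization error. ∎

**Proof of Theorem 1(a).** Choose an invertible $r\times r$ matrix $M=\{h(u_i,v_j)\}$. Bordering it by any row and column of $h$ gives a singular matrix, so
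$$
h(u,v)=\{h(u,v_j)\}_j^\top M^{-1}\{h(u_i,v)\}_i=\sum_{j=1}^r\phi_j(u)\chi_j(v).
$$
The factors are bounded and efficiently computable.

Apply Lemma S1 to the $2r+1$ functions $1$, $\int\phi_j\,\mathrm dF_1$ and $\int\chi_j\,\mathrm dF_0$. The expected Hausdorff distance is $O(n^{-1/2})$. The effect is a bilinear function of the bounded, normalized coordinates, so the normalization argument in Section S1 gives $\mathbb E|\widehat L_h-L_h|=O(n^{-1/2})$.

Rounding the factors within $1/n$ changes the effect by $O(1/n)$. The resulting $\Phi_t$ has Hessian rank at most $2r+1$. Lemma S2, (S1) and Markov's inequality complete the proof. ∎

**Proof of Theorem 2(a).** We may assume $\epsilon<1$. For large $C$, Proposition 2 and the Markov and Chebyshev inequalities show that both $|\widehat L_h-L_h|\le\epsilon/3$ and $\widehat e\ge1/8$ hold with probability at least $3/4$. Also $1/n\le\epsilon/3$.

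If $m\le\eta_0^2/\epsilon$, use Proposition 3(b), whose exponential factor is $\Gamma^4$. Otherwise use Proposition 3(a) with $k=\lceil1536\eta_0^2/\epsilon\rceil$. Its first error term is at most $\epsilon/3$, and $(1+k/Q)^Q\le e\Gamma^{1536}$. ∎

### S3 Construction of the least favorable family

We first encode a formula by a quadratic function with few squares and controlled coefficients. Grouping variables and packing equations into digits are standard in reductions to subset sum and $k$-SUM; see Pătraşcu and Williams (2010).

**Lemma S3.** Given a formula with $N$ clauses, an integer $1\le\ell\le N$ and $A=2^\ell$, one can construct, in time polynomial in $NA$, a function
$$
\Psi(\xi)=\sum_{j=1}^J\sigma_j\lambda_j(\xi)^2,\qquad\xi\in[0,1]^{\mathcal I},
$$
with signs $\sigma_j$ and integer affine forms $\lambda_j$, such that:

(i) $|\mathcal I|\le6NA$ and $J\le26N/\ell$;

(ii) the sum $H$ of the absolute values of all coefficients of the $\lambda_j$, including constant terms, is at most $23NA^3$;

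(iii) $\Psi\ge0$ on the cube, and $\Psi>0$ at constant vectors;

(iv) $\min\Psi=0$ if the formula is satisfiable;

(v) $\min\Psi\ge v/(81A^5)$ if every assignment leaves at least $v$ clauses false.

*Proof. Step 1: construction.* For a clause with literals $l_1,l_2,l_3$, introduce two new Boolean variables $y,y'$ and the residual $l_1+l_2+l_3+y+y'-3$. A negated variable is written as one minus that variable. The residual can be made zero exactly when the clause is true, and its Boolean values lie in $\{-3,\ldots,2\}$.

Divide the residuals into $\lceil N/\ell\rceil\le2N/\ell$ packs of size at most $\ell$. Let $R_j$ be the sum of the residuals in pack $j$ with weights $1,4,4^2,\ldots$. At a Boolean assignment, $R_j$ is a nonzero integer unless all its residuals vanish. Indeed, the first nonzero residual is not divisible by four.

There are at most $5N$ variables. Divide them into at most $6N/\ell$ groups of size $\ell$, padding the last group. Let $d_g\ge1$ count the occurrences of variables of group $g$ in the residuals, so that $\sum_gd_g=5N$.

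Index the assignments to a group by $a\in\{0,\ldots,A-1\}$, and introduce one coordinate $\xi_{ga}$ for each. In every $R_j$, replace the $i$th variable of group $g$ by $\sum_a\operatorname{bit}_i(a)\xi_{ga}$. Define
$$
S_{gk}=\sum_aa^k\xi_{ga}\quad(k=0,1,2),\qquad
V_g=S_{g0}S_{g2}-S_{g1}^2=\sum_{a<a'}(a-a')^2\xi_{ga}\xi_{ga'},
$$
and
$$
\Pi_g=(S_{g0}-1)^2+V_g,\qquad
\Psi=\sum_jR_j^2+4\sum_gd_g^2\Pi_g.
$$
On the cube, $\Pi_g\ge0$, with equality exactly when $(\xi_{ga})_a$ is a coordinate unit vector. This proves (iii). The unit vectors of a satisfying assignment, with suitable $y,y'$, prove (iv).

*Step 2: size.* The identity
$$
4\Pi_g=\{2(S_{g0}-1)\}^2+(S_{g0}+S_{g2})^2-(S_{g0}-S_{g2})^2-(2S_{g1})^2
$$
uses four squares per group, which proves (i). Each of these four forms has absolute coefficient sum at most $A^3$. Each $R_j$ has absolute coefficient sum at most $(A^2/3)(3+5A)\le3A^3$, and there are at most $N$ packs. Therefore $H\le3NA^3+4A^3\sum_gd_g=23NA^3$.

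*Step 3: rounding.* Fix $\xi$, and in each group choose an assignment $a_g$ maximizing $\xi_{ga}$. Put $\zeta=1/(18A^2)$, and call a group good if $\Pi_g\le\zeta^2$.

For a good group, $|S_{g0}-1|\le\zeta$, so $S_{g0}\ge1/2$. With $t_g=S_{g0}-\xi_{ga_g}$,
$$
\zeta^2\ge V_g\ge\tfrac12\Big(S_{g0}^2-\sum_a\xi_{ga}^2\Big)\ge\tfrac12S_{g0}t_g.
$$
Thus $t_g\le4\zeta^2\le2\zeta$. The $\ell_1$ distance from $(\xi_{ga})_a$ to its chosen unit vector is $1-S_{g0}+2t_g\le5\zeta$. If a pack involves only good groups, rounding therefore changes $R_j$ by at most $25\zeta A^2/3<1/2$.

Under the hypothesis of (v), at least $v/\ell$ packs have a nonzero rounded value. Each either has $R_j(\xi)^2\ge1/4\ge4\zeta^2$ or involves a bad group. A bad group meets at most $d_g$ packs and contributes at least $4d_g\zeta^2$ to $\Psi$. Hence
$$
\Psi(\xi)\ge4\zeta^2v/\ell=v/(81\ell A^4)\ge v/(81A^5).\qquad∎
$$

**Principal scores.** Both lower bounds use the covariate space $\mathcal I\cup\{*\}$ and $\pi=1/2$. On $\mathcal I$, set $(p_0,p_1)=(1/3,2/3)$. At $*$, use $(0,1/3)$, $(0,2/3)$ or $(1/3,1)$ for $s=10$, $00$ or $11$, respectively.

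Then $e_s\equiv1/3$ and $b(*)=0$. The rescaled weights $W_x=3w_\xi(x)$ satisfy
$$
W_*=1,\qquad W_x=1+\iota\rho\xi_x\ \ (x\in\mathcal I),\qquad
\rho=\frac{\eta_0}{2-\eta_0}\in[\eta_0/2,1/3].
$$
If $\lambda_j(\xi)=\lambda_{j0}+\sum_{x\in\mathcal I}\lambda_{jx}\xi_x$, then
$$
\rho\lambda_j(\xi)=\rho\lambda_{j0}W_*+\iota\sum_{x\in\mathcal I}\lambda_{jx}(W_x-W_*)
=:\sum_{x\in\mathcal I\cup\{*\}}\theta_{jx}W_x,\tag{S3}
$$
where $\sum_{j,x}|\theta_{jx}|\le2H$.

**Proof of Proposition 4.** Write (S3) as $P_j(W)-M_j(W)$ by separating its positive and negative coefficients. The identity
$$
(P-M)^2=P^2+P^2+M^2+M^2-(P+M)^2
$$
gives
$$
\rho^2\Psi(\xi)=\sum_{i=1}^{5J}\sigma_i'B_i(W)^2.
$$
Here the $\sigma_i'$ are signs, and the forms $B_i(W)=\sum_xB_{ix}W_x$ have nonnegative coefficients with total at most $6H$.

Draw $(X,I)$ with $\mathbb P(X=x,I=i)$ proportional to $B_{ix}$. Set
$$
\{Y(0),Y(1)\}=\begin{cases}(2I-1,\,2I),&\sigma_I'=1,\\(2I,\,2I-1),&\sigma_I'=-1.\end{cases}
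$$
Generate $Z$, $S$ and $I$ independently given $X$, with the scores above. There are $10J\le260N/\ell$ categories and at most $7NA$ covariate values.

Within stratum $s$, the probability of $I=i$ is $B_i(W)/\sum_{i'}B_{i'}(W)$. For two independent members of the stratum, wins and losses with $I_1\ne I_2$ cancel by symmetry. When $I_1=I_2=i$, the comparison has sign $\sigma_i'$. There are no ties, so
$$
2\tau_{h_\beta}(\xi)-1=\frac{\rho^2\Psi(\xi)}{\{\sum_iB_i(W)\}^2}.
$$
Parts (a) and (c) follow from Lemma S3. Since $W_x\le4/3$, the denominator is at most $64H^2$. Part (b) follows from $\rho\ge\eta_0/2$, Lemma S3 and $4\cdot128\cdot23^2\cdot81<2^{25}$. ∎

### S4 Lower bounds on running time

Both reductions simulate a sample from an explicit finite distribution. Using fair random bits, this takes polynomial time with total variation error at most $1/100$. Success probability $3/4$ therefore remains above $2/3$.

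**Proof of Theorem 1(b).** Suppose such an estimator exists. Choose a finite $r'\le r$ with $\kappa<c\alpha r'$. Taking $c\le1/60$ ensures $r'>120$.

Fix an invertible $r'\times r'$ matrix $M=\{h(u_i,v_j)\}$. Let $\bar f$ be the uniform probability vector, and put $t_0=\bar f^\top M\bar f$. The subspaces
$$
U=\{\mathbf a:\mathbf 1^\top\mathbf a=0,\ \mathbf a^\top M\bar f=0\},\qquad
U'=\{\mathbf a':\mathbf 1^\top\mathbf a'=0,\ \bar f^\top M\mathbf a'=0\}
$$
have codimension at most two. The bilinear form $M$ therefore has rank at least $J_0=r'-4$ on $U\times U'$. Choose $\mathbf a_j\in U$ and $\mathbf a_j'\in U'$, for $j\le J_0$, with $\mathbf a_i^\top M\mathbf a_j'=\mathbb 1(i=j)$. Gaussian elimination obtains them from $M$ by a fixed sequence of arithmetic operations. By admissibility, they can be computed to $O(\log n)$ bits in time polynomial in $\log n$.

Given a formula, apply Lemma S3 with $\ell=\lceil26N/J_0\rceil\le N$, so that $J\le J_0$. Use the principal scores of Section S3 and a uniform covariate. On the points $u_i$ and $v_j$, respectively, take the conditional outcome probabilities
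$$
f_1(x)=\bar f+\frac{c_h}{H}\sum_{j\le J}\sigma_j\theta_{jx}\mathbf a_j,\qquad
f_0(x)=\bar f+\frac{c_h}{H}\sum_{j\le J}\theta_{jx}\mathbf a_j'.
$$
Both vectors sum to one. Since $\sum_j|\theta_{jx}|\le2H$, a small rational $c_h>0$, independent of the formula, makes every entry at least $1/(2r')$.

Now $\mu(x,x')=f_1(x)^\top Mf_0(x')$. The orthogonality relations and (S3) give
$$
\tau_h(\xi)=t_0+\frac{c_h^2\rho^2\Psi(\xi)}{H^2(\sum_xW_x)^2}.
$$
A satisfiable formula thus has $L_h=t_0$. For an unsatisfiable formula, $L_h-t_0$ is at least a positive constant times $N^{-4}A^{-13}$. This exceeds $A^{-14}$ for large $N$, because $A\ge2^{26N/J_0}$.

Take $n=A^{\lceil15/\alpha\rceil}$. Round $t_0$ and the vectors $\mathbf a_j,\mathbf a_j'$ to multiples of $1/n$, adjusting the last coordinate of each vector to preserve its zero sum. Every $\tau_h(\xi)$ changes by $O(1/n)$. For large $N$, the resulting distribution belongs to $\mathcal P_n(n,n)$.

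The estimation and rounding errors are $O(A^{-15})$. Comparing the estimate with $t_0+A^{-14}/2$ therefore decides satisfiability. Construction, simulation and estimation take time $O(n^{C_1\kappa})$ for an absolute constant $C_1$. Finally,
$$
\kappa\log_2n\le16\kappa\ell/\alpha<16cr'\ell\le16c(52N+r').
$$
For sufficiently small $c$, this contradicts Assumption 4. ∎

**Proof of Theorem 2(b).** An estimator with accuracy $\epsilon$ gives a test of the stated hypotheses, so it suffices to treat tests. Suppose one runs in time at most $\Gamma_n^c$ for all large $n$. Then $n\le\Gamma_n^c$, so $\Gamma_n\to\infty$. Since $\Gamma_n\le n^{2Q}$, taking $c\le1/520$ also ensures $Q\ge260$.

Let $C_2=\lceil3\cdot2^{36}/\gamma\rceil$. Given a formula with $N$ clauses, find the first $n$, beyond a fixed starting index, for which $\Gamma_n\ge3^{(C_2+2000)N}$. For large $N$, regularity gives
$$
\Gamma_n\le3^{2(C_2+2000)N}.\tag{S4}
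$$

Put $k=\min(m,\eta_0^2/\epsilon)$, $y=N/Q$ and $\ell=\lceil260y\rceil$, so that $1\le\ell\le N$. Then
$$
1+k/Q=\Gamma_n^{1/Q}\ge e^{(C_2+2000)y}\ge1+C_2ye^{2000y}.
$$
Also $A^{11}\le2^{11+2860y}\le2^{11}e^{2000y}$. Consequently
$$
k\ge3\cdot2^{25}NA^{11}/\gamma.
$$

The trial in Proposition 4 therefore has at most $7NA\le m$ covariate values and at most $260N/\ell\le Q$ categories. Its probabilities have $O(\log n)$ bits, because $H\le k\le n$. It belongs to $\mathcal P_n(m,Q)$ for large $N$.

A satisfiable formula gives $L_h=1/2$. If every assignment leaves at least $\gamma N$ clauses false, then
$$
L_h-\frac12\ge\frac{\gamma\eta_0^2}{2^{25}NA^{11}}\ge\frac{3\eta_0^2}{k}\ge3\epsilon.
$$
The test distinguishes these cases. Finding $n$, constructing the trial and simulating the input take time $n^{O(1)}\le\Gamma_n^{O(c)}$. By (S4), the total time is $2^{O(cN)}$, with the constant in the exponent depending only on $\gamma$. For sufficiently small $c$, this contradicts Assumption 5. ∎

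**Proof of Corollary 1.** For (a), the unrestricted rate follows from Proposition 2. Fix a positive integer $K$, and take $\epsilon=\eta_0^2/k$ with $k=K\lceil\log_2n\rceil$. Eventually $k\le m=Q$, so $2^k\le\Gamma\le e^k$ and the sequence is regular. By Theorem 2, this accuracy is attainable in polynomial time and requires time exceeding $n^{cK}$ infinitely often. An estimator with accuracy $o(1/\log n)$ meets the requirement for every $K$, so its running time is not polynomial.

For (b), take $\epsilon=K/\lfloor\sqrt n\rfloor$ for any sufficiently large integer $K$. Then $\Gamma\asymp n^{Q/2}$, the sequence is regular, and Theorem 2 applies. ∎
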